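\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\boldmath #1}}

\title{\bf A Short Proof of the Representation Ratio Theorem\\ for Biased and Correlated Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Vishnoi analyzed a stable matching market with two institutions, in which one group's scores are scaled down by a factor $\beta$ and a parameter $\gamma$ measures how closely the institutions agree. They showed that the representation ratio $\cR(\beta,\gamma)$ has a closed form on each of four intervals of $\gamma$ and is non-decreasing in $\gamma$. We give a short, self-contained proof of these results. Both groups are placed in one rectangle, which the second institution cuts with one line. The regime changes when this line passes one of three fixed points, and the diagonal of the rectangle determines the order of the changes. Monotonicity follows from one comparison between the candidates who gain a seat and those who lose one, with no use of the closed form. We also identify the exact parameter range in which the regimes keep their order.
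\end{abstract}

\section{Introduction}

When several institutions select from a common pool, the cost of a biased evaluation depends on how similar their rankings are. Kumar and Vishnoi \cite{KV} quantified this dependence for two institutions and two groups. Their main result is a four-piece formula for the ratio $\cR(\beta,\gamma)$ of the groups' selection rates \cite[Theorem~4.3]{KV}. It rests on their description of three breakpoints $\gamma_1\le\gamma_2\le\gamma_3$ and of the second institution's cutoff \cite[Theorems~4.1 and~4.2]{KV}. They deduce from it that closer agreement never lowers the ratio \cite[Corollary~5.1]{KV}.

Their proof follows the unknown cutoff as $\gamma$ varies. It bounds this cutoff by that of the first institution, shows that four rescalings of it are monotone, and obtains the breakpoints by continuity. Two arguments by contradiction, each using the equations of a hypothetical regime, put the breakpoints in order. Monotonicity of $\cR$ is then checked separately in every regime, in one of them by implicit differentiation. This suggests a question: \emph{can the regimes and the monotonicity be established before any equation for the cutoff is solved?}

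\head{Our contributions.}
They can, and this gives a shorter proof of all four results.
\begin{enumerate}
\item \textbf{Thresholds from a diagonal.} We rotate test lines about three fixed points. Two of the rotations share the diagonal of a rectangle, and the mass above it orders the breakpoints (Section~\ref{sec:thresholds}). Neither continuity of the cutoff in $\gamma$ nor a general comparison of the two cutoffs is needed.
\item \textbf{Monotonicity by exchange.} When $\gamma$ grows, everyone who gains a seat has a lower observed second attribute than everyone who loses one. The disadvantaged group's share is larger at low values of this attribute. That proves monotonicity on all of $[0,1]$ at once (Section~\ref{sec:monotone}).
\item \textbf{Sharper statements.} The hypothesis $c<1/2$ on capacity is relaxed to a condition that is necessary and sufficient for the ordering of the breakpoints. We also correct the choice of root in the formula for $\gamma_2$. As a by-product, Appendix~\ref{app:convex} strengthens unimodality of the cutoff \cite[Theorem~8.1]{KV} to convexity.
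\end{enumerate}

\section{Related work}

Stable matchings go back to Gale and Shapley \cite{GS}, and their description in large markets by market-clearing cutoffs is developed by Azevedo and Leshno \cite{AL}. The multiplicative model of bias is due to Kleinberg and Raghavan \cite{KR}. Celis, Kumar, Vishnoi and Xu \cite{CKVX} studied the representation ratio under a common evaluation, which is the case $\gamma=1$. Castera, Loiseau and Pradelski \cite{CLP} obtain comparative statics in a different model, where correlation varies by group and the marginal score distributions stay fixed.

The closest work is \cite{KV}, and we know of no other proof of its results. The model and the formulas below are theirs. Once the regimes are known, we compute the same elementary areas and solve the same two quadratics, using their substitution. Our rotating lines are a variant of their coupling argument for the rescaled cutoffs. Their Section~4 also suggests, informally, ruling out one configuration by an area bound.

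The exchange step is the classical argument behind the Neyman--Pearson lemma \cite{NP} and the theory of monotone likelihood ratios \cite{KarlinRubin}. Our contribution there is to notice that it applies to the candidates left by the first institution.

\section{Model}

We use the symmetric large-market model of \cite[Sections~3 and~4]{KV}. There are two groups $G_1,G_2$, each of mass $1$, and two institutions, each of capacity $c\in(0,1)$. Everyone prefers Institution~1.

\head{Evaluations.}
Fix $\beta\in[1-c,1]$ and $\gamma\in[0,1]$. A candidate has two independent attributes, uniform on $[0,1]$, and in $G_2$ both are multiplied by $\beta$ before they are seen. The observed pair $(x,y)$ is thus uniform on $[0,1]^2$ in $G_1$ and on $[0,\beta]^2$ in $G_2$. Institution~1 ranks by $x$, and Institution~2 by the \emph{score} $\gamma x+(1-\gamma)y$.

\head{Stable matching.}
The matching is given by cutoffs $s_1^\star,s_2^\star$. Institution~1 admits the candidates with $x\ge s_1^\star$. Institution~2 admits the remaining candidates whose score is at least $s_2^\star$. The cutoffs are defined by requiring each institution to admit mass $c$.

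\head{Metric.}
If $\rho_j$ is the mass of $G_j$ admitted to either institution, the \emph{representation ratio} is $\cR(\beta,\gamma)=\rho_2/\rho_1$.

\section{Main results}

\head{Step 1: The first cutoff.}
Put
\[
b=\frac{2-c}{1+\beta},\qquad a=\beta b .
\]
Then $a+b=2-c$, and $\beta\ge 1-c$ gives $b\le1$. Hence $1-c\le a\le\beta$, and $a\le 1-c/2<1$. The mass with $x\ge s$ decreases strictly in $s\in[0,1]$ and equals $(1-a)+(1-b)=c$ at $s=a$. So $s_1^\star=a$. Throughout, we assume
\begin{equation}\label{eq:hyp}
c\le a .
\end{equation}
This holds whenever $c\le 1/2$, so it covers the range $c<1/2$ treated in \cite{KV}.

\head{Step 2: The regimes.}
For $\gamma<1$ write $t=\gamma/(1-\gamma)$. Lines of constant score have slope $-t$.

\begin{theorem}[\bf\boldmath $\gamma$-thresholds]\label{thm:thresholds}
There are unique $0<\gamma_1\le\gamma_2\le\gamma_3<1$ such that
\begin{enumerate}
\item[(i)] $s_2^\star\le\beta(1-\gamma)$ if and only if $\gamma\le\gamma_1$;
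\item[(ii)] $s_2^\star\le 1-\gamma$ if and only if $\gamma\le\gamma_2$;
\item[(iii)] $s_2^\star\ge\gamma a$ if and only if $\gamma\le\gamma_3$.
\end{enumerate}
Each bound on $s_2^\star$ is an equality at its threshold. Explicitly, $\gamma_i=t_i/(1+t_i)$, where
\[
t_1=\frac{2\bigl(c-(1-\beta)a\bigr)}{a^2+b^2},\qquad t_3=\frac1c,
\]
and $t_2$ is the larger root of
\begin{equation}\label{eq:t2}
(at)^2+(bt-k)^2=2ct,\qquad k=1/\beta-1 .
\end{equation}
\end{theorem}

\head{Step 3: The second cutoff.}
Let $m_j$ be the mass of $G_j$ at Institution~2. For $\gamma<1$, the \emph{admission line} $\gamma x+(1-\gamma)y=s_2^\star$ has height $h$ at $x=a$, where
\[
h=\frac{s_2^\star-\gamma a}{1-\gamma}.\qquad\text{Set}\quad u=1-\frac h\beta,\qquad v=1-h=1-\beta+\beta u .
\]

\begin{theorem}[\bf\boldmath Equations for $s_2^\star$]\label{thm:masses}
The cutoff $s_2^\star$ satisfies $m_1+m_2=c$, with $m_1,m_2$ as follows.
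\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{ccc}
\toprule
\gamma & m_1 & m_2\\
\midrule
{[0,\gamma_1]} & av-ta^2/2 & bu-tb^2/2\\
{[\gamma_1,\gamma_2]} & av-ta^2/2 & u^2/(2t)\\
{[\gamma_2,\gamma_3]} & v^2/(2t) & u^2/(2t)\\
{[\gamma_3,1]} & \quad a-\frac{s_2^\star}{\gamma}+\frac{1-\gamma}{2\gamma}\quad & b-\frac{s_2^\star}{\beta\gamma}+\frac{1-\gamma}{2\gamma}\\
\bottomrule
\end{array}
\]
\end{theorem}

\head{Step 4: The representation ratio.}

\begin{theorem}[\bf Representation ratio]\label{thm:ratio}
For $0<\gamma<1$ let
\[
\Delta=-\beta a+\sqrt{(1+\beta^2)a^2+\frac{2\bigl(c-(1-\beta)a\bigr)}{t}},\qquad
\theta=\frac{-\beta(1-\beta)+\sqrt{2ct(1+\beta^2)-(1-\beta)^2}}{1+\beta^2},
\]
each used only on the interval indicated below. Then
\[
\cR(\beta,\gamma)=
\begin{cases}
\dfrac{\beta^2-1+2c}{1-\beta^2(1-2c)}, & \gamma\in[0,\gamma_1],\\[2.5ex]
\dfrac{1-b+t\Delta^2/2}{1-a+c-t\Delta^2/2}, & \gamma\in[\gamma_1,\gamma_2],\\[2.5ex]
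\dfrac{1-b+\theta^2/(2t)}{1-a+c-\theta^2/(2t)}, & \gamma\in[\gamma_2,\gamma_3],\\[2.5ex]
\dfrac{4\gamma c-(1-\beta)(1+\gamma)}{4\gamma\beta c+(1-\beta)(1+\gamma)}, & \gamma\in[\gamma_3,1].
\end{cases}
\]
\end{theorem}

\begin{theorem}[\bf\boldmath Monotonicity in $\gamma$]\label{thm:monotone}
$\cR(\beta,\gamma)$ is non-decreasing in $\gamma\in[0,1]$. If $\beta<1$, it is strictly increasing on $[\gamma_1,1]$.
\end{theorem}

\head{Comparison with the original statements.}
After substituting the abbreviations, these are Theorems~4.1--4.3 and Corollary~5.1 of \cite{KV}. To match their formula for $\gamma_1$, note that $2(c-(1-\beta)a)=2a(\beta+1/\beta)-4(1-c)$.

Two details of their Theorem~4.1 need adjustment. First, it is printed without the condition $c<1/2$ that its proof uses. We show in Section~\ref{sec:thresholds} that its ordering holds exactly under \eqref{eq:hyp}. Second, it describes $t_2$ as the unique root of \eqref{eq:t2} in $(\gamma_1,\gamma_3)$. For $c=0.2$ and $\beta=0.8$, this interval is $(2/43,5/6)$, and it contains both roots, approximately $0.082$ and $0.467$. The larger root is the correct one.

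\section{Proofs of results for the \texorpdfstring{\boldmath$\gamma$}{gamma}-thresholds}\label{sec:thresholds}

The candidates left by Institution~1 occupy the rectangle $Q=[0,a)\times[0,1]$; see Figure~\ref{fig:Q}. Group $G_1$ has density $1$ on $Q$. Since $a\le\beta$, group $G_2$ has density $\beta^{-2}$ on all of $Q\cap\{y\le\beta\}$, and density $0$ above. Let $\mu$ be the combined measure on $Q$, and let
\[
D(s)=\mu\{\gamma x+(1-\gamma)y\ge s\}.
\]
This function falls continuously from $D(0)=2-c>c$ to $0$, and it is strictly decreasing for $s\ge0$ while it is positive. So $s_2^\star$ exists, is unique and positive, and
\begin{equation}\label{eq:test}
s_2^\star-s\ \text{ has the same sign as }\ D(s)-c .
\end{equation}
The strip $y\ge\beta$ has mass $a(1-\beta)\le ac<c$. It contains every point of $Q$ that scores at least as much as $(a,\beta)$. By \eqref{eq:test},
\begin{equation}\label{eq:strip}
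0<s_2^\star<\gamma a+(1-\gamma)\beta .
\end{equation}
For $\gamma<1$, the upper bound says that $h<\beta$, that is, $u>0$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[gray!18] (0,0) rectangle (3,2.9);
\draw (0,0) rectangle (3,3.6);
\draw[dashed,thick] (0,3.6)--(3,0);
\fill (0,2.9) circle (2pt) node[left] {$(0,\beta)$};
\fill (0,3.6) circle (2pt) node[left] {$(0,1)$};
\fill (3,0) circle (2pt) node[right] {$(a,0)$};
\node at (1.9,3.25) {\small $G_1$ only};
\node at (1.1,0.45) {\small $G_1$ and $G_2$};
\begin{scope}[shift={(6.5,0)}]
\fill[red!25] (0,3.3)--(0,3.6)--(1.1,3.6)--(1.825,2.57)--cycle;
\fill[blue!20] (1.825,2.57)--(3,2.1)--(3,0.9)--cycle;
\draw (0,0) rectangle (3,3.6);
\draw[dotted] (0,2.9)--(3,2.9) node[right] {\small $y=\beta$};
\draw[thick] (0,3.3)--(3,2.1) node[right] {$\gamma$};
\draw[thick] (1.1,3.6)--(3,0.9) node[right] {$\gamma'$};
\node at (0.8,3.3) {\small $W^-$};
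\node at (2.65,1.9) {\small $W^+$};
\end{scope}
\end{tikzpicture}
\caption{Schematic views of $Q$. (Left) The three pivots and the diagonal. (Right) Raising $\gamma$ to $\gamma'$ transfers seats from $W^-$ to $W^+$.}
\label{fig:Q}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}: existence, order, and the value of $\gamma_3$]
Consider the masses above the lines of slope $-t$ through $(0,\beta)$, $(0,1)$ and $(a,0)$:
\[
M_1(t)=\mu\{y\ge\beta-tx\},\qquad M_2(t)=\mu\{y\ge1-tx\},\qquad M_3(t)=\mu\{y\ge t(a-x)\}.
\]
All three are continuous on $[0,\infty)$. By inclusion of the sets, $M_1$ and $M_2$ are strictly increasing, $M_3$ is strictly decreasing, and $M_2\le M_1$. Also $M_1(0)=a(1-\beta)<c$.

For $t\ge1/a$, the third line cuts a triangle from each group, of heights $1$ and $\beta$. Therefore
\[
M_3(t)=\frac1{2t}+\frac1{\beta^2}\cdot\frac{\beta^2}{2t}=\frac1t .
\]
At $t=1/a$, the second and third lines are both the diagonal of $Q$, so
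\begin{equation}\label{eq:diag}
M_2(1/a)=M_3(1/a)=a .
\end{equation}
Since $a\ge c$, each equation $M_i(t)=c$ has exactly one solution $t_i$, and
\[
0<t_1\le t_2\le 1/a\le 1/c=t_3 .
\]
For $\gamma<1$, the numbers $M_1(t),M_2(t),M_3(t)$ are the values of $D$ at $\beta(1-\gamma)$, $1-\gamma$ and $\gamma a$. Thus \eqref{eq:test} gives (i)--(iii), with equality at $\gamma_i=t_i/(1+t_i)$. At $\gamma=1$ all three bounds fail, as required, because $0<s_2^\star<a$ by \eqref{eq:strip}.
\end{proof}

Condition \eqref{eq:hyp} cannot be weakened. If $c>a$, then \eqref{eq:test} and \eqref{eq:diag} give $s_2^\star<1-\gamma=\gamma a$ at $\gamma=1/(1+a)$. Properties (ii) and (iii) would then force $\gamma_3<\gamma_2$.

\section{Proofs of results for \texorpdfstring{\boldmath$s_2^\star$}{the second cutoff}}

Properties (i)--(iii) tell us which sides the admission line crosses, so it remains to read off areas.

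\begin{proof}[Proof of Theorem~\ref{thm:masses}]
For $H\in\{\beta,1\}$, let $S(H)$ be the area of the part of $[0,a]\times[0,H]$ with score at least $s_2^\star$. Then $m_1=S(1)$ and $m_2=S(\beta)/\beta^2$.

Suppose $\gamma\le\gamma_3$. The line descends from height $h+ta=s_2^\star/(1-\gamma)$ to height $h$, and $0\le h<\beta$ by (iii) and \eqref{eq:strip}. The region is a trapezoid or a triangle:
\[
S(H)=a(H-h)-\frac{ta^2}{2}\quad\text{if } h+ta\le H,\qquad\quad
S(H)=\frac{(H-h)^2}{2t}\quad\text{if } h+ta\ge H .
\]
By (i) and (ii), the switch occurs at $\gamma_1$ for $H=\beta$ and at $\gamma_2$ for $H=1$. This gives the first three rows.

If $\gamma\ge\gamma_3$, then $1-\gamma\le s_2^\star\le\gamma a$, so the line joins the top and bottom of $Q$. Hence $S(H)=H(a-s_2^\star/\gamma)+H^2(1-\gamma)/(2\gamma)$, which gives the last row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}: the values of $t_1$ and $t_2$]
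At $t=t_1$ we have $h=\beta-ta$. The first row becomes $a(1-\beta)+t(a^2+b^2)/2=c$, as claimed.

At $t=t_2$ we have $h=1-ta$, so $v=at$ and $u=bt-k$. The third row becomes \eqref{eq:t2}. Since $u>0$, we have $t_2>k/b$. The product of the roots is $k^2/(a^2+b^2)<t_2^2$, so $t_2$ is the larger root.
\end{proof}

\section{Proofs of results for the representation ratio}

We have $\rho_1=1-a+m_1$ and $\rho_2=1-b+m_2$. Hence $\rho_1+\rho_2=2c$, and
\begin{equation}\label{eq:R}
\cR=\frac{1-b+m_2}{1-a+c-m_2}
\end{equation}
is a strictly increasing function of $m_2$.

\subsection{Proof of Theorem~\ref{thm:ratio}}

\head{The outer intervals.}
Any relation $\rho_1-\lambda\rho_2=\kappa$ with $\lambda>0$, together with $\rho_1+\rho_2=2c$, gives $\cR=(2c-\kappa)/(2c\lambda+\kappa)$. Using $a=\beta b$ and $v-\beta u=1-\beta$, the first and last rows of Theorem~\ref{thm:masses} yield, respectively,
\[
\rho_1-\beta^2\rho_2=1-\beta^2,\qquad\qquad
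\rho_1-\beta\rho_2=\frac{(1-\beta)(1+\gamma)}{2\gamma}.
\]
The first and last formulas follow.

\head{The inner intervals.}
In the second and third rows, $m_1+m_2=c$ reads, respectively,
\[
\Bigl(\frac ut\Bigr)^2+2\beta a\,\frac ut=a^2+\frac{2\bigl(c-(1-\beta)a\bigr)}{t},\qquad\qquad
u^2+(1-\beta+\beta u)^2=2ct .
\]
In each quadratic the roots have non-positive sum, so $u>0$ selects the larger root. Thus $u/t=\Delta$ in the first case and $u=\theta$ in the second. Substituting $m_2=u^2/(2t)$ into \eqref{eq:R} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}\label{sec:monotone}

Let $\sigma$ be the share of $G_2$ in the density of $\mu$. It equals $1/(1+\beta^2)$ for $y\le\beta$ and $0$ for $y>\beta$, so it is a non-increasing function of $y$ alone.

Fix $\gamma<\gamma'$. Let $W^+\subseteq Q$ be the set admitted at $\gamma'$ but not at $\gamma$, and $W^-$ the set admitted at $\gamma$ but not at $\gamma'$. Capacity is fixed, so $\mu(W^+)=\mu(W^-)$. For $(x^+,y^+)\in W^+$ and $(x^-,y^-)\in W^-$, the affine function
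\[
g\longmapsto g\,(x^+-x^-)+(1-g)(y^+-y^-)
\]
is negative at $\gamma$ and positive at $\gamma'$. It is therefore negative at $0$, which means $y^+<y^-$. Hence there is a constant $\sigma_0$ with $\sigma\ge\sigma_0$ on $W^+$ and $\sigma\le\sigma_0$ on $W^-$. As the two sets have equal mass,
\begin{equation}\label{eq:exchange}
m_2(\gamma')-m_2(\gamma)=\int_{W^+}\sigma\,d\mu-\int_{W^-}\sigma\,d\mu
=\int_{W^+\cup W^-}|\sigma-\sigma_0|\,d\mu\ \ge\ 0 .
\end{equation}
By \eqref{eq:R}, $\cR$ is non-decreasing.

For strictness, let $\beta<1$ and $\gamma'>\gamma_1$. By (i) and \eqref{eq:strip}, the admission line for $\gamma'$ strictly separates $(0,\beta)$ from $(a,\beta)$. So it crosses $y=\beta$ in the interior of $Q$. The two admission lines are not parallel, so the region $W^+\cup W^-$ between them has positive area both above and below $y=\beta$. Thus $\sigma$ takes both of its values there on sets of positive mass, and \eqref{eq:exchange} is strict. \qed

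\section{Conclusion, extensions, and limitations}

The order of the regimes comes from one fact: the mass above the diagonal of $Q$ is at least the capacity. Monotonicity comes from another: the share of $G_2$ does not increase with height.

The proof of the weak inequality \eqref{eq:exchange} uses only the second fact and the fixed capacity. It therefore holds without \eqref{eq:hyp}, and for unequal group sizes and capacities, provided $s_1^\star\le\beta$ and both institutions fill their seats. When $s_1^\star>\beta$, the share also drops to zero across the line $x=\beta$ and the argument fails. This agrees with the failure of monotonicity found in \cite[Appendix~F]{KV}. We have not revisited that range, the dependence on $\beta$, or the extension to general preferences.

\appendix

\section{Convexity of the second cutoff}\label{app:convex}

The following statement is not needed above. It implies that $s_2^\star$ is unimodal in $\gamma$, as shown in \cite[Theorem~8.1]{KV}.

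\begin{proposition}[\bf\boldmath Convexity of $s_2^\star$]
If $c<1/2$, then $s_2^\star$ is a convex function of $\gamma\in[0,1]$. It is affine and strictly decreasing on $[0,\gamma_1]$, and affine and strictly increasing on $[\gamma_3,1]$.
\end{proposition}

\begin{proof}
Solving the first and last rows of Theorem~\ref{thm:masses} gives, respectively,
\[
s_2^\star=(1-\gamma)\frac{2a(1-c)}{a^2+b^2}+\frac{\gamma a}{2},\qquad\qquad
s_2^\star=\frac{\beta\bigl(1+(1-2c)\gamma\bigr)}{1+\beta}.
\]
The slopes have the claimed signs because $a^2+b^2\le2$ and $c<1/2$.

Now regard $h$ as a function of $t$. For $t\le t_3$ we have $h(t)\ge0$, so the capacity equation is $F(t,h(t))=c$, where
\[
F(t,\eta)=\int_0^a\Bigl[(1-\eta-tz)_++\beta^{-2}(\beta-\eta-tz)_+\Bigr]dz,\qquad r_+=\max(r,0).
\]
The function $F$ is jointly convex. It is non-increasing in $\eta$, and strictly decreasing where it is positive. Over $[0,t_3]$, the epigraph of $h$ is therefore the convex set $\{F\le c\}$, so $h$ is convex there.

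Since $c<a$, we have $t_2<t_3$. The capacity equation is $u^2+v^2=2ct$ just below $t_3$, and $u+v-1=ct$ above it. At $t_3$ we have $u=v=1$, so both one-sided derivatives satisfy $u'+v'=c$. Thus $h$ continues along its tangent beyond $t_3$ and is convex on $[0,\infty)$.

We finish with the standard perspective argument \cite{BV}. Write $h$ as a supremum of affine functions $p+qt$. Then $s_2^\star=\gamma a+(1-\gamma)h$ is the supremum of the affine functions $\gamma a+(1-\gamma)p+\gamma q$, so it is convex on $[0,1)$. It is affine on $[\gamma_3,1]$, so convexity extends to $\gamma=1$.
\end{proof}

\end{document}
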